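# Worst-Case Drift of Online Topology Identification and Its Dependence on the Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online algorithms TISO and TIRSO estimate the causality graph of a vector autoregression of order $P$ while penalizing every edge except the self-loops. This paper asks whether bounded data suffice to keep their estimates bounded. The answer depends only on the order: they do if and only if $P\le 2$. For a constant step size, the largest norm reachable with $T$ samples is $\Theta(T^{1/4})$ if $P=3$ and $\Theta(T^{1/2})$ if $P\ge5$. For $P=4$ it lies between the orders $T^{1/4}$ and $T^{3/8}$. The drift is a geometric phase produced by slowly modulated sinusoids, and it can create false edges of arbitrarily large weight. For a single time series and step size of order $T^{-1/2}$, the threshold for boundedness moves to $P\le4$. The results cover the classical least mean squares predictor as a special case.

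## I. Introduction

Causality graphs are commonly inferred by fitting a vector autoregressive (VAR) model with a group-lasso penalty on the edges [2]. Zaman, Lopez-Ramos, Romero, and Beferull-Lozano [1] proposed two online algorithms for this task, TISO and TIRSO, which were later extended to incomplete data [3]. Both leave the self-loops unpenalized, so that an edge only accounts for what the past of a series does not explain.

Consequently, nothing in the updates pulls the self-loops toward zero. The logarithmic and dynamic regret analyses in [1] bound the iterates by assuming persistent excitation, that is, a uniform lower bound on the eigenvalues of the sample covariance. This assumption degenerates for narrowband data, a traditional application of adaptive prediction [4]. It is therefore natural to ask *how large the estimates can become when the data are merely bounded*.

The closest earlier work concerns parameter drift in least mean squares (LMS) filters. Sethares *et al.* [5] showed that bounded inputs and disturbances can produce unbounded weights; see [6] for the related bursting phenomenon and [7] for remedies based on leakage. There, the regressor and the target can be chosen separately, and one coefficient is enough: a unit target and a regressor equal to $T^{-1/2}$ drive the weight to order $\sqrt T$. In an autoregression this freedom is lost, since each target becomes a regressor one step later.

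On the positive side, Meshulam's theorem [8] and its recent extensions [9], [10] bound the orbits of relaxed projections onto *finitely many* affine or polyhedral sets, whereas real-valued data generate infinitely many. Online autoregressive learners such as [11] avoid the issue by projecting onto a bounded set. To the best of our knowledge, neither the boundedness threshold nor any sharp growth rate was known, even for the scalar LMS predictor.

The results hold for both algorithms and every forgetting factor:

- **(R1)** For $P\le2$, the estimates are bounded uniformly over time and over all bounded data.
- **(R2)** For $P\ge3$ they are not, and the weights of false edges are unbounded too. For $P\ge5$ the worst-case growth is $\Theta(\sqrt T)$.
- **(R3)** For $P=3$ the growth is $\Theta(T^{1/4})$. For $P=4$ it is $\Omega(T^{1/4})$ and $O(T^{3/8})$.
- **(R4)** For a single series and step size of order $T^{-1/2}$, the estimates are bounded if and only if $P\le4$.

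The proofs borrow three classical ideas: the energy inequality for LMS [12], the splitting of a predictor into symmetric and antisymmetric parts [13], and geometric phases in slowly driven dissipative systems [14].

Sec. II reviews the algorithms, Sec. III states the results, and Sec. IV concludes. The proofs are in the supplementary material.

**Notation.** The Euclidean norm is $|\cdot|$, cardinality is $\#$, and $[x]_+=\max(x,0)$. The positive constants $c,C$ may change between occurrences. They never depend on $T$ or on the data, and they depend on the step size only where stated.

## II. Preliminaries

### A. Causality Graphs and Self-Loops

Consider $N$ series $y_1[t],\dots,y_N[t]$, $t\ge0$. The algorithms treat each node separately, so fix a node $n$ and write
$$y_t=y_n[t],\qquad x_t=(y_{t-1},\dots,y_{t-P}).$$
Let $h_t$ collect the last $P$ samples of the other series, and set $g_t=(x_t,h_t)$. The prediction of $y_t$ is $\theta^\top g_t$, where $\theta=(a,b)$. The vector $a=(a^{(1)},\dots,a^{(P)})$ is the self-loop. The vector $b$ has one block of length $P$ for each $n'\ne n$, and the norm of this block is the weight of the edge from $n'$ to $n$.

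### B. TISO and TIRSO

For a forgetting factor $\gamma\in[0,1)$, let $\omega_j=(1-\gamma)\gamma^j$ and
$$e_{\tau,t}=y_\tau-\theta_t^\top g_\tau,\qquad \mathcal E_t=\sum_{\tau=P}^t\omega_{t-\tau}e_{\tau,t}^2 .$$
Starting from $\theta_P=0$, the update is
$$\theta_{t+1}=\mathcal S\Big(\theta_t+\alpha\sum_{\tau=P}^t\omega_{t-\tau}e_{\tau,t}\,g_\tau\Big).\tag{1}$$
The operator $\mathcal S$ leaves $a$ unchanged and maps each block $z$ of $b$ to $z[1-\alpha\lambda/|z|]_+$.

The case $\gamma=0$ is TISO. The case $\gamma>0$ is TIRSO with its covariance recursion initialized at zero. For $N=1$, TISO is the LMS predictor.

## III. Theoretical Results

The following assumptions are in force throughout.

- **A1.** *Bounded samples:* $|y_{n'}[t]|\le1$ for all $n',t$.
- **A2.** *Parameters:* $\lambda>0$ and $0<\alpha\le1/(NP)$.

Any other bound in A1 is covered by rescaling. Assumption A2 is the step-size condition of [1, Theorem 5] with the eigenvalue upper bound implied by A1. No excitation is assumed. The quantity of interest is
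$$G(T)=\sup_{\text{data}}\ \max_{t\le T}|\theta_t| .$$

Expanding the square in (1) and using $\alpha|g_\tau|^2\le1$ gives
$$|\theta_{t+1}|^2\le|\theta_t|^2+2\alpha\sum_{\tau=P}^t\omega_{t-\tau}e_{\tau,t}y_\tau-\alpha\mathcal E_t-2\alpha\lambda|b_{t+1}| .\tag{2}$$
Since $2ey-e^2\le1$, the squared norm grows by at most $\alpha$ per step. Hence, for every order,
$$G(T)\le\sqrt{\alpha T}.\tag{3}$$

### A. Bounded Estimates for Low Orders

**Theorem 1.** *If $P\le2$, then $G(T)\le C$ for all $T$, where $C$ depends only on $N,\gamma,\lambda$.*

*Proof:* See Appendix A.

For $P=2$, a large estimate can persist only if the data are locally exponential. The predictors of such data form a one-parameter family of lines. The estimate moves orthogonally to these lines, so it retraces its path when the parameter returns to its initial value.

### B. Drift for Higher Orders

With two parameters, the data can go around a loop without the estimate returning.

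**Theorem 2.** *There are $c,C>0$, depending only on $P$ and $\gamma$, such that*
$$G(T)\ge c(\alpha^3T)^{1/4}-C\quad(P=3,4),\qquad G(T)\ge c\sqrt{\alpha T}-C\quad(P\ge5).$$
*These bounds are attained with all series other than $y_n$ equal to zero.*

*Proof:* See Appendix B.

Thus (3) is tight for $P\ge5$ in both $\alpha$ and $T$. For $P=5$, the signal consists of two frequency-modulated tones. For $P=3$, it is one tone whose amplitude and phase are modulated in quadrature.

These signals depend on $T$, but a single infinite signal attains the same rates infinitely often. Indeed, (1) is nonexpansive in $\theta_t$ and forgets old data geometrically. By (3), a prefix of length $t_0$ therefore changes all later iterates by $O(\sqrt{t_0})$, and it suffices to concatenate blocks of rapidly increasing length.

The drift does not stay confined to the self-loops.

**Corollary 1.** *Let $N\ge2$ and $P\ge3$, and fix $\alpha$. For all large $T$, there are data in which every series other than $y_n$ has only one nonzero sample, yet at some time $t\le T+2P+1$ every edge into $n$ has estimated weight $\Omega(T^{1/4})$. For $P\ge5$, the weights are $\Omega(\sqrt T)$.*

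*Proof:* See Appendix B.

In contrast, the edge weights of the batch estimate in [1] sum to at most $1/(2\lambda)$, because its objective is at most $1/2$ at the origin.

### C. Growth Rates at Intermediate Orders

**Theorem 3.** *With $C$ depending only on $N,\gamma,\lambda,\alpha$,*
$$G(T)\le CT^{1/4}\quad(P=3),\qquad G(T)\le CT^{3/8}\quad(P=4).$$

*Proof:* See Appendix C.

Hence $G(T)=\Theta(T^{1/4})$ for $P=3$, and the rate $\sqrt T$ occurs exactly when $P\ge5$. The bounds for $P=4$ do not match.

### D. Small Step Sizes

The static regret analysis in [1] is built on steps of order $T^{-1/2}$. For a single series, such steps remove the drift at the intermediate orders.

**Theorem 4.** *If $N=1$ and $P\le4$, then $G(T)\le C(1+\alpha^2T)$, where $C$ depends only on $\gamma$.*

*Proof:* See Appendix D.

For $N=1$ and $\alpha=\Theta(T^{-1/2})$, Theorems 2 and 4 and (3) give $G(T)=O(1)$ if $P\le4$, and $G(T)=\Theta(T^{1/4})$ if $P\ge5$.

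## IV. Conclusions

The shift structure of an autoregression keeps unpenalized self-loops bounded at orders one and two. It slows their drift at orders three and four, and it has no effect on the worst-case rate from order five on. Any bound on the iterates for $P\ge3$ that is uniform in time therefore needs more than bounded data, such as excitation, leakage, or a projection. The exact exponent for $P=4$ remains open, as do the small-step behavior of networks with $P=3,4$ and the case of data-dependent steps.

---

# Supplementary Material

## Appendix A. Proof of Theorem 1

Two lemmas are needed, and both are reused in Appendix C. The first shows that the estimate can double its norm only if a certain correlation is large. Given an interval $I$, write $\|z\|^2=\sum_{t\in I}z_t^2$.

**Lemma 1.** *Let $M$ exceed a sufficiently large constant, and suppose that $|\theta_t|\ge2M$ for some $t\le T$. Then there are an interval $I=\{t_0,\dots,t_1-1\}$ with $t_1\le T$, a number $U\ge M^2$, and a path $\bar a_{t+1}=\bar a_t+u_tx_t$, $t\in I$, with $|\bar a_t|\le CM$, such that*
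$$\sum_{t\in I}u_ty_t\ge\frac U4,\qquad\|u\|^2\le\alpha U,\qquad\Lambda\le\frac{CU}{\alpha M}.\tag{4}$$
*Here $\phi_t=y_t-\bar a_t^\top x_t$, $I_0=\{t\in I:|\bar a_t|<M/2\}$, and*
$$\Lambda=1+\#I_0+M^{-2}(\|u\|^2+\|\phi\|^2).$$

*Proof:* Let $t_1$ be the first time with $|\theta_{t_1}|\ge2M$, and $t_0$ the last earlier time with $|\theta_{t_0}|\le M$. By (2), $M^2-1\le|\theta_t|^2\le4M^2+1$ for $t_0\le t\le t_1$. Define
$$U=3M^2+\alpha\sum_{t\in I}(\mathcal E_t+2\lambda|b_{t+1}|),\qquad u_\tau=\alpha\sum_{t\in I,\,t\ge\tau}\omega_{t-\tau}e_{\tau,t},$$
and $\bar a_t=a_{t_0}+\sum_{P\le\tau<t}u_\tau x_\tau$. Summing (2) gives $U\le2\sum_\tau u_\tau y_\tau$. Cauchy–Schwarz gives $\|u\|^2\le\alpha U$ and
$$\delta_t:=\alpha\sum_{t'\in I,\,t'\ge t}\ \sum_{\tau<t}\omega_{t'-\tau}|e_{\tau,t'}|\le\alpha\sum_{t'\in I,\,t'\ge t}\gamma^{(t'-t+1)/2}\sqrt{\mathcal E_{t'}} .$$
Since $\mathcal E_{t'}\le CM^2$, this yields $\delta_t\le CM$. Young's convolution inequality yields $\|\delta\|^2\le C\alpha U$.

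Now $|\bar a_t-a_t|\le\sqrt P\,\delta_t$ and $\sum_{\tau<t_0}|u_\tau|\le\delta_{t_0}$. These prove the bound on $\bar a_t$ and the first inequality in (4).

Next, $\sum_{I}|b_t|^2\le CM\sum_I|b_t|\le CMU/\alpha$. Since
$$\phi_t=e_{t,t}+b_t^\top h_t+(a_t-\bar a_t)^\top x_t$$
and $(1-\gamma)e_{t,t}^2\le\mathcal E_t$, it follows that $\|\phi\|^2\le CMU/\alpha$. Finally, $|b_t|+|\bar a_t-a_t|\ge M/4$ on $I_0$, so $\#I_0\le CU/(\alpha M)$. ∎

From now on, set $u_t=0$ and hold the path constant outside $I$, and set undefined samples to zero. Unlabeled sums run over $I$, and time indices are omitted when clear.

A *filter* is an operator $(Yf)_t=\sum_{|j|\le1}c_jf_{t+j}$ with $\sum_j|c_j|\le3$. A bounded sequence is *$m$-slow* if its increments are $O(|u_t|/m)$. For finitely many bounded $f_i$ and $m$-slow $\kappa_i$,
$$\Big\|\sum_i\kappa_i\,Yf_i\Big\|\le3\Big\|\sum_i\kappa_if_i\Big\|+C\Big(1+\frac{\|u\|}m\Big).\tag{5}$$
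Indeed, moving $\kappa_i$ inside $Y$ costs $O((|u_{t-1}|+|u_t|)/m)$ at time $t$, and the endpoints of $I$ cost $O(1)$.

**Lemma 2.** *Let $f$ be bounded, let $Y$ be a filter, and put $\mathbf f=(f,Yf)$. Let $s_{t+1}=s_t+u_t\mathbf f_t$ and $\rho=Y^2f-s^\top\mathbf f$. For $m$ exceeding a sufficiently large constant, put*
$$B=\{t\in I:|s_t|<2m\},\qquad R=1+\frac{\|u\|+\|\rho\|+\sqrt{\#B}}m .$$
*Then, for every bounded sequence $w_t\in\mathbb R^2$,*
$$\Big|\sum u\,Y^2f\Big|\le C\Big[\max_t|s_t|+m\sum|w_{t+1}-w_t|+\|u\|\big(R+\|1_B(Y^2f-w^\top\mathbf f)\|\big)\Big].$$

*Proof:* Write $s=(\sigma_0,\sigma_1)$, and fix three smooth cutoffs with values in $[0,1]$:

- $\kappa$ is a function of $|s|/m$. It equals $0$ for $|s|\le m$ and $1$ for $|s|\ge2m$.
- $\chi$ is a function of $s/|s|$. It equals $1$ for $|\sigma_0|\le6|\sigma_1|$ and $0$ for $|\sigma_0|\ge7|\sigma_1|$.
- $\hat\chi$ is a function of $s/|s|$. It equals $0$ for $|\sigma_0|\le5|\sigma_1|$ and $1$ for $|\sigma_0|\ge6|\sigma_1|$.

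*Step 1: residual estimates.* Where $\kappa\hat\chi\ne0$, the definition of $\rho$ gives $|f|\le|Yf|/5+C(|Y^2f|+|\rho|)/m$. Multiply by $\kappa\hat\chi$ and apply (5). Since $3/5+C/m<1$,
$$\|\kappa\hat\chi\,Y^jf\|\le CR,\qquad j=0,1,2.\tag{6}$$

Near the support of $\kappa\chi$, factor $z^2-\sigma_1z-\sigma_0=(z-\beta)(z-\zeta)$. Both roots are real, with $\zeta=O(1)$ and $|\beta|\ge c|s|$. Implicit differentiation shows that the $j$-th derivatives of $\zeta$ are $O(|s|^{-j})$.

Put $p_j=Y^{j+1}f-\zeta Y^jf$, so that $\rho=p_1-\beta p_0$. Then
$$\|\kappa\chi p_0\|\le\frac Cm(\|\kappa\chi p_1\|+\|\rho\|),\qquad\|\kappa\chi p_1\|\le3\|\kappa\chi p_0\|+CR,$$
where the second inequality is (5). Hence
$$\|\kappa\chi p_0\|+\|\kappa\chi p_1\|\le CR.\tag{7}$$
Since $\nabla\kappa$ is radial and $s^\top\mathbf f=Y^2f-\rho$, we also have
$$\|m\,\nabla\kappa^\top\mathbf f\|\le CR.\tag{8}$$

*Step 2: a potential for large $s$.* Define
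$$J=\beta\sqrt{1+\zeta^2}+\operatorname{arsinh}\zeta,\qquad W=\tfrac12(|s|^2-J^2).$$
From $\sigma_1=\beta+\zeta$ and $\sigma_0=-\beta\zeta$, one obtains $\sqrt{1+\zeta^2}\,dJ=d\sigma_1-\zeta\,d\sigma_0$. Therefore
$$\nabla W^\top(1,\zeta)=\sigma_0+\sigma_1\zeta=\zeta^2.\tag{9}$$
The terms in $\beta^2$ cancel in $W$, so its $j$-th derivatives are $O(|s|^{1-j})$ for $j\le2$. By (9), $Y^2f-\nabla W^\top\mathbf f$ equals $p_1$ plus a bounded multiple of $p_0$. The product rule and (6)–(8) now give
$$\|\kappa Y^2f-\nabla(\kappa\chi W)^\top\mathbf f\|\le CR.$$
The Hessian of $\kappa\chi W$ is $O(1/m)$ on $\mathbb R^2$. Taylor's formula along the path thus yields
$$\Big|\sum\kappa u\,Y^2f\Big|\le C\big(\max_t|s_t|+\|u\|R\big).$$

*Step 3: small $s$.* In $\sum(1-\kappa)uY^2f$, replace $Y^2f$ by $w^\top\mathbf f$. This costs at most $\|u\|\,\|1_B(Y^2f-w^\top\mathbf f)\|$. For $\hat s=(1-\kappa)s$, Taylor's formula and (8) give
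$$\sum(1-\kappa)u\,w^\top\mathbf f=\sum w_t^\top(\hat s_{t+1}-\hat s_t)+O(\|u\|R).$$
Summation by parts, with $|\hat s|\le\min(|s|,2m)$, finishes the proof. ∎

To prove Theorem 1, take the path of Lemma 1.

For $P=2$, apply Lemma 2 with $f_t=y_{t-2}$, $Y$ the forward shift, $s=(\bar a^{(2)},\bar a^{(1)})$, $m=M/4$, and $w=0$. For $P=1$, note that $|y_{t-1}|\le2(|y_t|+|\phi_t|)/M$ on $I\setminus I_0$, so $\|y\|\le C\sqrt\Lambda$. In both cases,
$$\frac U4\le C\big(M+\|u\|\sqrt\Lambda\big)\le\frac{CU}{\sqrt M}.$$
This bounds $M$ independently of $T$ and $\alpha$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

Set the other series to zero, so that $b_t=0$. Assume that $\alpha T$ is large, since otherwise the claim is trivial. Put $\varepsilon=\sqrt{\alpha/T}$, which is then small and at most $\alpha$.

Let $\zeta_1(t),\dots,\zeta_{P-1}(t)$ be smooth curves with speed $O(\varepsilon)$ and the following properties:

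- They take values in a fixed compact set of tuples of distinct nonzero complex numbers.
- Each curve is real or is the conjugate of another.
- The products $z_j(t)=\prod_{\tau=1}^t\zeta_j(\tau)$ have moduli in $[1/C,C]$.

Define $y_t=c\sum_jz_j(t)$, with $c$ small enough for A1. Let $q=(q_0,\dots,q_{P-1})$ be the coefficient vector of $\prod_j(1-\zeta_jz)$, and consider the one-form
$$\vartheta=\frac1{|q|}\sum_{i=0}^{P-2}q_i\,dq_{i+1}.$$

**Lemma 3.** *For these data, $H:=1+\max_{t\le T}|a_t|\ge c\,\big|\int_P^T\vartheta\big|$.*

*Proof:* Put $\nu=q/|q|$ and $w=-(q_1,\dots,q_{P-1},0)$, so that $\vartheta=-\nu^\top dw$. For $|i|\le P$,
$$y_{t+i}=c\sum_jz_j(t)\zeta_j(t)^i+O(\varepsilon).\tag{10}$$
Since $\nu$ and $w$ have speed $O(\varepsilon)$, it follows that
$$|\nu_t^\top x_\tau|+|y_\tau-w_t^\top x_\tau|\le C\varepsilon(1+|t-\tau|).\tag{11}$$
Without the error term in (10), the vectors $x_t,\dots,x_{t+P-2}$ form a basis of $\nu_t^\perp$, by the Vandermonde determinant. Compactness therefore gives, for small $\varepsilon$,
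$$\sum_{i=0}^{P-2}(d^\top x_{t+i})^2\ge c|d|^2\qquad\text{for all }d\perp\nu_t.\tag{12}$$

Write $a_t=w_t+m_t\nu_t+d_t$ with $d_t\perp\nu_t$, and let $\Phi_t=\sum_\tau\omega_{t-\tau}x_\tau x_\tau^\top$. By (1) and (11),
$$d_{t+1}=(\mathrm{Id}-\alpha\Phi_t)d_t+O(\varepsilon H).$$
To see that this recursion contracts, put
$$d^{(0)}=d_t,\qquad d^{(i+1)}=(\mathrm{Id}-\alpha\Phi_{t+i})d^{(i)},\qquad Q=\sum_{i=0}^{P-2}d^{(i)\top}\Phi_{t+i}d^{(i)}.$$
Then $|d^{(P-1)}|^2\le|d_t|^2-\alpha Q$. Both $|d^{(i)}-d_t|$ and $|d^{(i)\top}x_{t+i}|$ are $O(\sqrt Q)$, so (12) gives $Q\ge c|d_t|^2$. Hence $|d_{t+P-1}|\le(1-c\alpha)|d_t|+C\varepsilon H$, and
$$\sum_{t\le T}|d_t|\le C(1+\varepsilon HT)/\alpha.\tag{13}$$

The remaining coordinate satisfies
$$m_{t+1}-m_t=-\nu_{t+1}^\top(w_{t+1}-w_t)+\nu_{t+1}^\top(a_{t+1}-a_t)+(\nu_{t+1}-\nu_t)^\top(m_t\nu_t+d_t).$$
The first term is $\int_t^{t+1}\vartheta+O(\varepsilon^2)$. The other two are $O(\varepsilon|d_t|+\varepsilon^2H)$, by (11) and $|\nu|=1$. Summing and using (13), $\varepsilon\le\alpha$, and $\varepsilon^2T=\alpha$ gives $|\int_P^T\vartheta|\le CH$. ∎

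It remains to find loops on which $\vartheta$ has a nonzero integral.

*Case $P\ge5$.* Use the polynomials
$$1+z^{P-1}+p_1(z+z^{P-2})+p_2(z^2+z^{P-3})$$
with $p_1,p_2$ small. Their roots are simple, are close to those of $1+z^{P-1}$, and are permuted by $z\mapsto1/\bar z$. Hence they lie on the unit circle, and $|z_j(t)|=1$.

Put $r_0=|q|^2$ and $r_1=\sum_iq_iq_{i+1}$. Since $q$ is symmetric, $\vartheta=dr_1/(2\sqrt{r_0})$. At $p_1=0$ and small $p_2\ne0$,
$$\partial_1r_0=0,\qquad\partial_2r_0\ne0,\qquad\partial_1r_1=2+O(p_2),$$
so $d\vartheta\ne0$. By Stokes' theorem, $\oint\vartheta\ne0$ on a fixed small circle around this point. Traversing it at speed $\varepsilon$ gives $|\int\vartheta|\ge c\varepsilon T-C=c\sqrt{\alpha T}-C$.

*Case $P=3,4$.* Put $\delta=\sqrt\varepsilon$ and
$$\zeta_1(t)=\overline{\zeta_2(t)}=\mathrm i\exp\big(\delta e^{\mathrm i\delta t}\big),$$
with $\zeta_3=1$ if $P=4$. The speed is $O(\varepsilon)$, and $\log|z_1(t)|=\sum_{\tau\le t}\delta\cos\delta\tau$ is bounded.

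Write $(1-\zeta_1z)(1-\zeta_2z)=1+p_1z+p_2z^2$. The pair $(p_1,p_2)$ is a smooth local coordinate for $\zeta_1$ near $\mathrm i$, where it equals $(0,1)$.

For $P=3$, $q=(1,p_1,p_2)$ and
$$\vartheta=\frac{dp_1+p_1dp_2}{|q|},\qquad d\vartheta\big|_{(0,1)}=\frac3{2\sqrt2}\,dp_1\wedge dp_2 .$$
For $P=4$, $q=(1,p_1-1,p_2-p_1,-p_2)$ and
$$\vartheta=\frac{(2-p_1)dp_1+(2p_1-p_2-1)dp_2}{|q|},\qquad d\vartheta\big|_{(0,1)}=dp_1\wedge dp_2 .$$
Each loop lasts $2\pi/\delta$ and contributes the same amount, of modulus at least $c\delta^2$. Hence $|\int\vartheta|\ge c\delta^3T-C=c(\alpha^3T)^{1/4}-C$, which proves Theorem 2. ∎

*Proof of Corollary 1.* For the data above, let $t\le T$ be the first time at which $|a_t|$ is maximal. Then (2) gives $\mathcal E_{t-1}\le4$. Replace $y_t,\dots,y_{t+2P}$ by zeros, except for $y_{t+P}=1$. Let $\bar e$ be the largest $|e_{\tau,\tau}|$ in this stretch.

A gradient step does not increase its own quadratic loss, so $\mathcal E_\tau\le\gamma\mathcal E_{\tau-1}+(1-\gamma)\bar e^2$. Therefore $|a_\tau-a_t|\le C(1+\bar e)$ throughout the stretch. Moreover, $x_{t+P+j}$ is the $j$-th unit vector, so $|a^{(j)}_{t+P+j}|\le\bar e$ for $j=1,\dots,P$. It follows that $|a_t|\le C(1+\bar e)$.

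Let $\tau$ attain $\bar e$, and set $y_{n'}[\tau-1]=1$ for all $n'\ne n$. This leaves $\theta_\tau$ unchanged, and every block of $b_{\tau+1}$ has norm $\alpha[(1-\gamma)\bar e-\lambda]_+$. ∎

## Appendix C. Proof of Theorem 3

Constants may now depend on $\alpha$. Take the path of Lemma 1 and put
$$v=\frac{\bar a}M,\qquad V=\frac1M\sum|u_t|,\qquad\Lambda_1=\Lambda+V+\frac T{M^2}.$$
By (4) and $U\ge M^2$,
$$\Lambda_1\le CU\Big(\frac1M+\frac{\sqrt T}{M^2}+\frac T{M^4}\Big).\tag{14}$$
We use the filters $(Xf)_t=f_{t+1}+f_{t-1}$ and $(Df)_t=f_{t+1}-f_{t-1}$.

Call a sequence *exact* if it is the increment of a bounded sequence. By summation by parts, the product of an exact sequence and an $M$-slow sequence has sum $O(1+V)$.

Let $i^*=P+1-i$ for $0\le i\le P+1$. If $p_{i^*}=p_i$ and $p'_{i^*}=-p'_i$, then
$$\Big(\sum_ip_iy_{t-i}\Big)\Big(\sum_jp'_jy_{t-j}\Big)=\frac12\sum_{i,j}p_ip'_j\,(y_{t-i}y_{t-j}-y_{t-i^*}y_{t-j^*}).\tag{15}$$
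Each bracket on the right is exact, being a bounded sequence minus a shift of itself.

Write $v^\top x=S+K$, where $S$ and $K$ come from the symmetric and antisymmetric parts of $v$. Then $S+K=(y-\phi)/M$, and (15) gives $\sum SK=O(1+V)$. Hence
$$\|S\|^2+\|K\|^2\le C\Lambda_1.\tag{16}$$

### A. Order Four

Define
$$f^\pm_t=\frac{y_{t-2}\pm y_{t-3}}{\sqrt2},\qquad Y_\pm=X\mp1,\qquad s^\pm=\frac{(\bar a^{(2)}\pm\bar a^{(3)},\ \bar a^{(1)}\pm\bar a^{(4)})}{\sqrt2}.$$
Both triples have the form required by Lemma 2, with $s^\top\mathbf f$ equal to $MS$ and $MK$, respectively. Thus $\|\rho\|\le CM\sqrt{\Lambda_1}$ for both.

The sequence $\sqrt2\,y-Y_+^2f^+-Y_-^2f^-$ is a fixed linear function of $x$, so its sum against $u$ is $O(M)$. Multiplying $y_t,u_t$ by $(-1)^t$ and $\bar a^{(j)}$ by $(-1)^j$ exchanges the two sums $\sum uY_\pm^2f^\pm$. It therefore suffices to bound the first.

Let $\kappa,\chi$ be the cutoffs for $s^-=(\sigma_0,\sigma_1)$ at scale $M/8$, and put $\xi=-\kappa\chi\sigma_0/\sigma_1$, which is $M$-slow. By (6) and (16), the sequence
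$$\kappa Y_-f^--\xi f^-=\kappa\chi MK/\sigma_1+\kappa(1-\chi)Y_-f^-$$
has norm $O(\sqrt{\Lambda_1})$. By (5), so does $\kappa DY_-f^--\xi Df^-$. Since $Df^-=(Y_+-1)f^+$ and $Y_-=Y_++2$, the latter sequence equals
$$Y_+^2f^+-w^\top(f^+,Y_+f^+),\qquad w=(2-\xi,\ \xi-1),$$
wherever $\kappa=1$.

Apply Lemma 2 to $s^+$ with this $w$ and $m=MT^{-1/8}/8$. On $B\setminus I_0$ we have $|s^-|\ge M/4$, hence $\kappa=1$. Since $mV\le T^{3/8}\|u\|$, the result is
$$\frac U4\le C\Big[M+\|u\|\big(T^{1/8}\sqrt{\Lambda_1}+T^{3/8}\big)\Big].$$
Suppose that $M\ge LT^{3/8}$ with $L$ large. Then $m\ge L/8$ is admissible in Lemma 2, and (14) gives $\Lambda_1\le CUT^{-1/4}/L$. The right-hand side is at most $CU/\sqrt L$, a contradiction. ∎

### B. Order Three

Put
$$\Lambda_2=\Lambda_1+M^{2/3}\Lambda,\qquad \Lambda_3=\Lambda_2+\|u\|\sqrt{\Lambda_2},$$
and call a sequence *small* if its squared norm is $O(\Lambda_2)$. It suffices to prove
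$$\Big|\sum uy\Big|\le C\big(M+\|u\|\sqrt{\Lambda_3}\big).\tag{17}$$
Indeed, if $M\ge LT^{1/4}$, then (4) and (14) give $\Lambda_2\le CUL^{-1/3}$. The right-hand side of (17) is then at most $CUL^{-1/12}$, which contradicts (4) for large $L$.

*Step 1: the symmetric part.* Let $f_t=y_{t-2}$, $Y=X/\sqrt2$, and $s=(\bar a^{(2)},(\bar a^{(1)}+\bar a^{(3)})/\sqrt2)$. Then
$$y=Y^2f-f+\tfrac12XDf,\qquad S=\mu_0f+\mu_1Xf,\qquad K=kDf,$$
where $\mu_0=v^{(2)}$, $\mu_1=(v^{(1)}+v^{(3)})/2$, and $k=(v^{(1)}-v^{(3)})/2$.

Use the notation of Lemma 2 with $m=M/8$. By (16), $R\le C\sqrt{\Lambda_1}$. On $B\setminus I_0$ we have $|k|\ge c$. By (5) and (16), $1_BD^2f$ and $1_BXDf$ are therefore small.

Since $Y^2f-2f=D^2f/2$, Lemma 2 with $w=(2,0)$ bounds $\sum uY^2f$ as required in (17). Also $\sum uf=O(M)$. Only $\sum uXDf$ remains.

*Step 2: control near the frequencies $0$ and $\pi$.* Where $\kappa\chi\ne0$, we have $|\mu_1|\ge c$. There, define
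$$\xi=-\frac{\mu_0}{\mu_1},\qquad\eta=2-|\xi|,\qquad\eta_0=M^{-2/3},\qquad\bar\eta=\max(|\eta|,\eta_0).$$
Then $|Xf-\xi f|\le C|S|$. By (5),
$$\kappa\chi(XDf-\xi Df)\ \text{ is small.}\tag{18}$$

Let $\iota=\pm1$ be the sign of $\xi_t$, and put $p_t=|f_t-\iota f_{t-1}|+|f_{t+1}-\iota f_t|$, so that $|Df|\le p\le4$. Define $Z=p^2/\bar\eta$ where $\kappa\chi\neq0$, and $Z=0$ elsewhere. We claim that
$$\|Z\|\le CM\sqrt{\Lambda_2},\qquad M^{-2}\sum Z\le C\Lambda_2.\tag{19}$$

The proof is a discrete form of Landau's inequality. Any $\ell$ consecutive first differences of $j\mapsto\iota^jf_{t+j}$ have an average of modulus at most $2/\ell$. Its second differences are $O(\bar\eta_t+|S_{t+j}|+|v_{t+j}-v_t|)$. Taking $\ell=\lceil\bar\eta_t^{-1/2}\rceil$ gives
$$p_t\le C(\sqrt{\bar\eta_t}+z_t),\qquad z_t=\sum_{j=0}^{\lceil M^{1/3}\rceil}\big(|S_{t+j}|+|v_{t+j}-v_t|\big).$$
Each summand has squared norm $O(\Lambda_1+j+j^2\Lambda)=O(\Lambda_2)$, so $\|z\|\le CM^{1/3}\sqrt{\Lambda_2}$. Since $p\le4$, we get $Z\le C(1+M^{2/3}z)$. Both parts of (19) now follow from $\sqrt T\le M\sqrt{\Lambda_2}$ and Cauchy–Schwarz.

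*Step 3: a potential for the antisymmetric part.* Define
$$F(\xi,k)=\int_0^\xi\!\!\int_0^k1\{|\xi'|+|k'|\le2-\eta_0\}\,dk'\,d\xi'.$$
Its partial derivatives are
$$F_k=\operatorname{sign}(\xi)\min\big(|\xi|,[2-\eta_0-|k|]_+\big),\qquad F_\xi=\operatorname{sign}(k)\min\big(|k|,[\eta-\eta_0]_+\big).$$
Thus $\Psi(v)=2\kappa\chi F$ has a Lipschitz gradient on bounded sets, uniformly in $M$. Taylor's formula gives
$$\sum u\,\nabla\Psi^\top x=O(M+\|u\|^2/M).\tag{20}$$

Put $\psi=\kappa\chi F_\xi$. The derivative of $\kappa$ along $x$ is $O(|S|)$, so
$$\begin{aligned}XDf-\nabla\Psi^\top x={}&(1-\kappa\chi)XDf+\kappa\chi(XDf-\xi Df)+\kappa\chi(\xi-F_k)Df\\&+O\big(|\psi f|+|S|+\kappa\hat\chi(|f|+|Xf|)\big).\end{aligned}\tag{21}$$
The first term is small by $1-\kappa\chi\le1_B+\kappa\hat\chi$, Step 1, (5), and (6). The second is small by (18). For the third, note that
$$|\xi-F_k|\le|k|+\eta_01\{|\eta|\le\eta_0\}+2[-\eta]_+ .$$
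The first two contributions are small by (16) and (19), since $\eta_0^3=M^{-2}$. For the last, let $\Delta_t=f_{t+1}^2-2f_t^2+f_{t-1}^2$, which is exact. Then
$$(|\xi|-2)f^2\le|f|\,|Xf-\xi f|+\Delta/2 .$$
Multiplying by the $M$-slow weight $\varsigma=\kappa\chi[-\eta]_+$ and summing gives $\|\varsigma f\|^2\le C(\|\varsigma f\|\|S\|+1+V)$. So $\varsigma f$ is small, and by (5) so is $\varsigma Df$.

Every term of (21) is thus small, except possibly $\psi f$. By (20), inequality (17) follows once $\|\psi f\|^2\le C\Lambda_3$ is shown.

*Step 4: the bound on $\psi f$.* Put $\varpi=\psi/\eta$ where $\psi\ne0$, and $\varpi=0$ elsewhere. Then $|\varpi|\le\kappa\chi$, and $\eta\ge\eta_0$ wherever $\psi\ne0$. Since $\psi$ is Lipschitz, and $\eta$ is Lipschitz on the support of $\psi$,
$$|\varpi(v)-\varpi(v')|\le C|v-v'|/\eta(v)\qquad\text{whenever }\psi(v)\ne0.\tag{22}$$
In particular, $\psi\varpi$ is $M$-slow. Multiply the identity
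$$(4-\xi^2)f^2=(Df)^2+\big[(Xf)^2-\xi^2f^2\big]-2\Delta$$
by $\psi\varpi$ and sum. Where $\psi\neq0$, we have $4-\xi^2\ge2\eta$ and the bracket is $O(|S||f|+S^2)$. Hence
$$\|\psi f\|^2\le C(Q+\Lambda_1),\qquad Q:=\sum\psi\varpi(Df)^2.\tag{23}$$
Because $\psi\varpi\le k\varpi$ and $K=(y-\phi)/M-S$,
$$Q\le\frac1M\sum\varpi y\,Df-\frac1M\sum\varpi\phi\,Df-\sum\varpi S\,Df.\tag{24}$$

In the first term of (24), write $2y_t=(f_{t+2}+f_{t-2})+(XDf)_t$. The product $(f_{t+2}+f_{t-2})(Df)_t$ is exact. By (22), it contributes $O((1+V/\eta_0)/M)=O(\Lambda_2)$. By (18), replacing $XDf$ with $\xi Df$ costs $O(\sqrt{T\Lambda_2}/M)=O(\Lambda_2)$. By (19), what remains is at most
$$\frac CM\sum|\varpi|(Df)^2\le C\sqrt Q\,\Big(M^{-2}\sum Z\Big)^{1/2}\le C\sqrt{Q\Lambda_2}.$$

The second term of (24) is at most $\sqrt{Q/\eta_0}\,\|\phi\|/M\le\sqrt{Q\Lambda_2}$.

For the third, put $E_t(v)=\mu_1(f_t^2+f_{t-1}^2)+\mu_0f_tf_{t-1}$, so that $S_t(Df)_t=E_{t+1}(v_t)-E_t(v_t)$. When $\psi(v)\ne0$,
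$$E_t(v)=\mu_1\big[(f_t-\iota f_{t-1})^2+\iota\eta f_tf_{t-1}\big].$$
Apply this formula and (22) at one of $v_{t-1},v_t$ where $\psi\ne0$; if $\psi$ vanishes at both, there is nothing to bound. This gives
$$|\varpi_tE_t(v_t)-\varpi_{t-1}E_t(v_{t-1})|\le\frac{C|u_{t-1}|}M(1+Z_{t-1}+Z_t).$$
By summation by parts and (19), the third term is $O(1+V+\|u\|\sqrt{\Lambda_2})$.

Altogether, $Q\le C(\sqrt{Q\Lambda_2}+\Lambda_3)$, so $Q\le C\Lambda_3$. By (23), this proves (17). ∎

## Appendix D. Proof of Theorem 4

By Theorem 1, only $P=3,4$ need attention. Let superscripts $\pm$ denote the symmetric and antisymmetric parts of $a$ and $x_t$, and put $y^\pm_t=(y_t\pm y_{t-P-1})/2$. Define the affine maps
$$\Gamma_t(a)=(y_t-a^\top x_t)x_t,\qquad\bar\Gamma_t=\sum_{\tau=P}^t\omega_{t-\tau}\Gamma_\tau,\qquad\tilde\Gamma_t(a)=\sum_\pm\big(y_t^\pm-a^{\pm\top}x_t^\pm\big)x_t^\pm .$$
The algorithm is $a_{t+1}=a_t+\alpha\bar\Gamma_t(a_t)$. We compare it with $\tilde a_{t+1}=\tilde a_t+\alpha\tilde\Gamma_t(\tilde a_t)$, $\tilde a_P=0$, whose two parts evolve independently.

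In the notation of Appendix C, the targets for $P=4$ are
$$\sqrt2\,y^\pm=(Y_\pm^2\pm Y_\pm-1)f^\pm,$$
and for $P=3$ they are
$$y^+=Y^2f-f,\qquad y^-=Y(Df/\sqrt2).$$
After a fixed translation and scaling, each part is therefore an LMS recursion of one of two types. It predicts either $Y^2f$ from $(f,Yf)$, or $Yf$ from $f$, for some filter $Y$ and bounded $f$.

Each such recursion satisfies (2) with $\gamma=0$ and its own bounded target. Lemma 1 then holds for it, with $u$ equal to $\alpha$ times its error. The proof of Theorem 1 applies, using Lemma 2 for the first type. For the second, it uses the one-coefficient argument with (5) in place of the shift. Thus $|\tilde a_t|\le C$, uniformly in $\alpha$.

The coefficients of $\Gamma_t-\tilde\Gamma_t$ are exact by (15). Moreover, with $\bar\Gamma_{P-1}=0$,
$$\bar\Gamma_t-\Gamma_t=\frac\gamma{1-\gamma}(\bar\Gamma_{t-1}-\bar\Gamma_t).$$
Hence $\bar\Gamma_t-\tilde\Gamma_t=A_{t+1}-A_t$ for affine maps $A_t$ with bounded coefficients. Put $r_t=a_t-\tilde a_t-\alpha A_t(\tilde a_t)$. With $\Phi_t$ as in Appendix B,
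$$r_{t+1}=(\mathrm{Id}-\alpha\Phi_t)r_t+O(\alpha^2).$$
The matrix $\mathrm{Id}-\alpha\Phi_t$ has operator norm at most one, so $|a_t|\le C(1+\alpha^2T)$ for all $t\le T$. ∎
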